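# The Exact Approximation Threshold for Constant-Time Retrieval of Positive Definite Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Jensen-Bregman LogDet Divergence (JBLD) was introduced to speed up neighbor retrieval on covariance matrices. For vectors of fixed dimension, a hashed grid answers near neighbor queries in constant time and linear space at any approximation factor above 1. We ask which factors allow this for d×d positive definite matrices, and find a sharp threshold. For JBLD it is *the largest odd integer not exceeding d*. Above it, we give a deterministic index with linear space and constant query time. Below it, every randomized data structure of near-linear size needs Ω(log n / log log n) memory probes, and every metric tree of logarithmic depth visits polynomially many nodes. We also determine the threshold of every affine-invariant distance given by a symmetric norm. For the Riemannian metric it is csc(π/2d) when d is odd and cot(π/2d) when d is even.

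## 1 Introduction

In many collections of Symmetric Positive Definite (SPD) matrices, the application fixes the size of a matrix while the number of matrices grows. Diffusion tensors are 3×3, and a covariance descriptor has one row per image feature. Cherian, Sra, Banerjee and Papanikolopoulos [1] proposed JBLD for searching such collections. They observed that standard hashing ignores the geometry of the SPD cone, and used a metric tree instead. We study the usual fixed-radius form of their task.

**Definition 1.** *Let 𝒟 be a dissimilarity, r > 0 and c > 1. A (c,r)-index stores n matrices. Given a query X, it either returns a stored Y with 𝒟(X,Y) ≤ cr or answers "none". It may answer "none" only if no stored Y has 𝒟(X,Y) ≤ r.*

A tree can be much slower than a hash table. This raises a question: how much accuracy must be given up before SPD matrices can be retrieved at the cost of hashing, that is, in O(n) space and O(1) time?

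We answer it exactly. Each measure in a class containing JBLD and the Riemannian metric has an explicit constant κ such that this performance is possible for every c > κ and impossible for every c < κ. The impossibility is unconditional and covers all data structures. For 2×2 matrices κ = 1, as for vectors. For diffusion tensors under JBLD, κ = 3.

Section 2 reviews the measures and earlier work. Section 3 defines and evaluates κ. Section 4 constructs the index, Section 5 proves the lower bounds, and Section 6 concludes.

We use the following notation. Logarithms are to base 2. For v ∈ ℝ^d, we write 2^v for the diagonal matrix with entries 2^{v_i}. The vectors v^↓, v^↑ and v^rev are v sorted downwards, sorted upwards and reversed. *Unipotent* means upper triangular with unit diagonal. Implied constants depend on d and the measure, and in space and time bounds also on c. Algorithms run on a word RAM with w = Θ(log n) bits per word. Input matrices have integer entries of O(log n) bits, except in Section 5.4.

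## 2 Related Work

For invertible G, let ℓ(G) list the logarithms of its singular values in nonincreasing order. If X = R_X^T R_X and Y = R_Y^T R_Y, then

$$u=u(X,Y):=\ell(R_YR_X^{-1})$$

lists half the logarithms of the eigenvalues of X⁻¹Y. A norm Φ on ℝ^d is *symmetric* if it is invariant under permutations and sign changes. Such norms are monotone under majorization ≺. Horn's inequality [3] states that

$$\ell(GH)\prec \ell(G)+\ell(H), \tag{1}$$

so D_Φ(X,Y) := Φ(u) is a metric. The Affine Invariant Riemannian Metric (AIRM) is the case Φ = 2‖·‖₂. JBLD is

$$J_{\ell d}(X,Y)=\log\det\frac{X+Y}{2}-\frac12\log\det XY=\sum_i\log\frac{2^{u_i}+2^{-u_i}}2 .$$

Its square root is a metric [2], and the last expression gives

$$\|u\|_1-d\le J_{\ell d}(X,Y)\le\|u\|_1 . \tag{2}$$

From now on, 𝒟 denotes either some D_Φ or JBLD. In the latter case Φ = ‖·‖₁.

Efficient (1+ε)-approximate search is known in doubling spaces [4, 5] and for Bregman divergences under regularity assumptions [6]. The SPD cone has exponential volume growth for d ≥ 2, so it is not doubling.

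The closest algorithms concern hyperbolic space. Following Krauthgamer and Lee [7], Kisfaludi-Bak and van Wordragen [8] obtained (1+ε)-approximate nearest neighbors in linear space and O(log n) time in every fixed dimension. Hashing in hyperbolic space is studied in [9]. Up to a scalar factor, 2×2 SPD matrices form a hyperbolic plane, but larger ones form a space of higher rank. For those, the covering theorem of Lang and Schlichenmaier [10] for homogeneous Hadamard manifolds suggests that some unspecified constant factor is achievable. We know of no earlier determination of the factor, or proof that it exceeds 1.

We borrow several techniques. The cell-probe argument adapts the cell sampling method of Panigrahy, Talwar and Wieder [11], who derived search lower bounds from expansion. Lemma 8 is an L^p-improving estimate of a known type [13], which we prove by Christ's method of refinements [12]. Following the Cholesky diagonal along a geodesic is analogous to folding a geodesic of a building into an apartment [14]. The new contributions are the constant κ, an index that attains it, and datasets that show it is optimal.

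## 3 The Threshold

Call a pair (λ,μ) of nonincreasing vectors in ℝ^d *reduced* if, for each i < d, either λ_i = λ_{i+1} or μ_i = μ_{i+1}. Every v ∈ ℝ^d equals λ(v) − μ(v) for a unique reduced pair with μ_d = 0. Indeed, with z_i = v_i − v_{i+1}, we must take

$$\lambda_i-\lambda_{i+1}=z_i^+:=\max(z_i,0),\qquad \mu_i-\mu_{i+1}=z_i^-:=\max(-z_i,0).$$

Define

$$v^\sharp:=\lambda(v)-\mu(v)^{\rm rev},\qquad \kappa=\kappa(\Phi):=\max_{v\ne0}\frac{\Phi(v^\sharp)}{\Phi(v)} . \tag{3}$$

The maximum exists by continuity and positive homogeneity. Constant vectors show that κ ≥ 1. For d ≤ 2, one of λ and μ is constant, so κ = 1.

### 3.1 The Value for JBLD

**Theorem 1.** *κ(‖·‖₁) is the largest odd integer not exceeding d.*

*Proof.* Let j < j′ = d+1−j. Then

$$v^\sharp_j+v^\sharp_{j'}=v_j+v_{j'},\qquad v^\sharp_j-v^\sharp_{j'}=\sum_{j\le i<j'}|v_i-v_{i+1}| .$$

Since |x|+|y| = max(|x+y|, |x−y|), we get

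$$|v^\sharp_j|+|v^\sharp_{j'}|\le |v_j|+|v_{j'}|+2\sum_{j<i<j'}|v_i| ,$$

with equality when v is a coordinate vector. For odd d, the middle entries of v and v^♯ agree. Summing over j gives

$$\|v^\sharp\|_1\le\sum_i\bigl(1+2\min(i-1,d-i)\bigr)|v_i| ,$$

again with equality for coordinate vectors. The largest coefficient is 1+2⌊(d−1)/2⌋. □

### 3.2 The Value for AIRM

**Theorem 2.** *For d ≥ 2, κ(‖·‖₂) equals csc(π/2d) if d is odd and cot(π/2d) if d is even.*

*Proof.* The vectors v and v^♯ have the same mean, and adding a constant to v adds it to v^♯. Both claimed values are at least 1, so we may assume that the mean is zero. Then ‖v‖₂² = Q(z) := z^T T⁻¹z, where T = tridiag(−1,2,−1) has order d−1.

The eigenvectors of T are ψ_j = (sin(ijπ/d))_i, with eigenvalues 4s_j², where s_j = sin(jπ/2d). Reversal fixes ψ_j for odd j and negates it for even j.

The difference vector of v^♯ is z⁺ + (z⁻)^rev. Its symmetric part under reversal is that of |z|, and its antisymmetric part is that of z, which we call z_a. Hence

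$$\|v^\sharp\|_2^2\le \frac{\|z\|_2^2}{4s_1^2}+Q(z_a).$$

Expanding z in the eigenbasis gives

$$\kappa^2\le\max_{1\le j<d}\left(\frac{s_j^2}{s_1^2}+\mathbf 1_{\{j\text{ even}\}}\right).$$

The maximum occurs at j = d−1, because

$$s_{d-2}^2=\cos^2(\pi/d)\le\cos(\pi/d)=s_{d-1}^2-s_1^2 .$$

Its value is cot²(π/2d) for even d and cot²(π/2d)+1 for odd d. Equality holds for z = ψ_{d−1}, since then |z| = ψ₁. □

## 4 Fast Retrieval Above the Threshold

### 4.1 Rescaling the Cholesky Factors

Write the Cholesky factors of X and Y as R_X = 2^a U and R_Y = 2^b V, with U and V unipotent. For h ∈ ℝ^d, put

$$U^{(h)}=2^hU2^{-h},\qquad E_h=V^{(h)}(U^{(h)})^{-1},\qquad \Psi(x,y)=\Phi(x^\downarrow-y^\uparrow).$$

The function Ψ is Lipschitz. Since R_Y R_X⁻¹ = 2^{b−h} E_h 2^{h−a}, inequality (1) gives, for every h,

$$D_\Phi(X,Y)\le\Psi(b-h,a-h)+\Phi(\ell(E_h)). \tag{4}$$

The next lemma shows that a suitable h loses essentially only the factor κ in (4).

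**Lemma 3 (Rescaling).** *Suppose D_Φ(X,Y) ≤ L, where L ≥ 1. Then there is h ∈ ℝ^d such that*

1. *Ψ(b−h, a−h) ≤ κL;*
2. *a−h and b−h have entries O(L);*
3. *E_h has entries O(L^{d−1}).*

*Proof.* Write X = M^T M and Y = M^T 2^{2u} M. For 0 ≤ s ≤ 1, let R(s) = 2^{a(s)} U(s) be the Cholesky factor of M^T 2^{2su} M. Then R(s) = W(s) 2^{su} M with W(s) orthogonal. Differentiating R^T R gives

$$\dot RR^{-1}+(\dot RR^{-1})^T=(2\ln2)\,W\operatorname{diag}(u)W^T .$$

On the other hand,

$$\dot RR^{-1}=(\ln 2)\operatorname{diag}(\dot a)+N,\qquad N:=2^{a(s)}\dot UU^{-1}2^{-a(s)},$$

and N is strictly upper triangular. So N has entries O(L), and ȧ is the diagonal of W diag(u) W^T. Schur's theorem [3] gives ȧ ≺ u, and hence Φ(ȧ) ≤ L.

Define the nonincreasing vectors

$$\bar\lambda=\int_0^1\lambda(\dot a(s))\,ds,\qquad \bar\mu=\int_0^1\mu(\dot a(s))\,ds .$$

Their difference is b−a, so we can set $h=b-\bar\lambda=a-\bar\mu$. Claim 2 is immediate. Claim 1 follows from

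$$\Psi(\bar\lambda,\bar\mu)=\Phi\Bigl(\int_0^1\dot a(s)^\sharp\,ds\Bigr)\le\kappa L .$$

For claim 3, observe that

$$a(s)-h=\int_0^s\lambda(\dot a)+\int_s^1\mu(\dot a)$$

is a nonincreasing vector for every s. Conjugation by 2^{h−a(s)} therefore enlarges no entry above the diagonal. Thus A(s) := 2^{h−a(s)} N 2^{a(s)−h} has entries O(L).

The matrix E(s) = 2^h U(s) U(0)⁻¹ 2^{−h} solves Ė = AE, with E(0) = I and E(1) = E_h. Since A is strictly upper triangular, the Picard series of this equation ends with the (d−1)-fold integral. This proves claim 3. □

To turn E_h into a hash key we use size reduction, as in lattice basis reduction. Given a unipotent M, subtract from each column j integer multiples of columns j−1, …, 1, in that order, to bring its entries above the diagonal into [0,1). This writes M = F[M], where [M] is an integer unipotent matrix and F is unipotent with entries in [0,1]. Both F and F⁻¹ are bounded. Consequently,

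$$E_h\text{ has entries }O(1)\iff [V^{(h)}]\,[U^{(h)}]^{-1}\text{ has entries }O(1). \tag{5}$$

The matrix on the right is integral, so it then has only O(1) possible values.

### 4.2 Building and Querying the Index

**Proposition 4 (Large radii).** *For c > κ there is r₀ such that, for all r ≥ r₀, there is a (c,r)-index that uses O(1) dictionary keys per stored matrix and O(1) lookups per query.*

*Proof.* Put L = r+d, so that 𝒟 ≤ r implies D_Φ ≤ L, by (2). Fix ε ∈ (0,1) and let σ = ⌊εL⌋. Let $\hat a,\hat b$ be a, b rounded down to σℤ^d.

Suppose D_Φ(X,Y) ≤ L, and let h⁰ be the vector from Lemma 3. For large r, the entries of E_{h⁰} have absolute value at most 2^σ. Put

$$h_j=\sigma(\lceil h^0_j/\sigma\rceil+2j).$$

The difference h_j − h⁰_j is O(σ), and it grows by at least σ with each increase of j. So E_h has entries of absolute value at most 1. Moreover,

$$\|h-\hat a\|_\infty,\ \|h-\hat b\|_\infty\le C_1L,\qquad \Psi(\hat b-h,\hat a-h)\le(\kappa+C_1\varepsilon)L . \tag{6}$$

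By (5), [V^{(h)}] = Γ[U^{(h)}] for an integer unipotent Γ with entries bounded by some C₂. The constants C₁ and C₂ depend only on d and Φ.

*Building.* Store Y under the key $(\hat b,h,[V^{(h)}])$ for every h ∈ σℤ^d with $\|h-\hat b\|_\infty\le C_1L$. Keep one matrix per key.

*Querying.* Given X, enumerate all pairs $\hat b,h\in\sigma\mathbb Z^d$ satisfying (6), and all integer unipotent Γ with entries bounded by C₂. Look up each key $(\hat b,h,\Gamma[U^{(h)}])$. Return any matrix found, and otherwise answer "none".

There are O(ε^{−d}) keys per matrix and O(ε^{−2d}) lookups. We have shown that some lookup succeeds whenever a stored matrix lies within r.

Conversely, let Y be any returned matrix. By (5), its E_h is bounded. Since E_h is unipotent, its inverse is bounded too. Then (2), (4) and (6) give

$$\mathcal D(X,Y)\le D_\Phi(X,Y)\le(\kappa+O(\varepsilon))L+O(1).$$

This is at most cr if we choose ε small and then r₀ large. □

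**Proposition 5 (Small radii).** *The same bounds hold for every c > 1 and all r ≤ r₀, for any fixed r₀.*

*Proof.* Let δ be the metric D_Φ or √J_{ℓd}, as appropriate. It suffices to handle a bounded δ-radius ρ with factor 1+2ε.

The ratio δ(X, X+sH)/s, for symmetric H of unit norm, extends to a positive continuous function at s = 0. This follows from u_i = ½ log(1+sξ_i), where the ξ_i are the eigenvalues of X⁻¹H. So on a compact subset of the cone, δ is bi-Lipschitz equivalent to the Euclidean distance. By uniform continuity, a table of constant size also evaluates δ there to any fixed relative accuracy.

Give a stored matrix Y the *frame* B_Y = [V^{(h)}]2^h, where h = ⌊b⌋. Then R_Y B_Y⁻¹ = 2^{b−h}F, so B_Y^{−T} Y B_Y⁻¹ lies in a fixed compact set. The key of Y consists of B_Y and the cell containing this matrix in a grid of side Θ(ερ). Choose the side to be a power of two, small enough that matrices with the same key are within δ-distance ερ. Keep one representative per key.

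If δ(X,Y) ≤ ρ, then R_Y R_X⁻¹ and its inverse are bounded. Hence b−a and E_h are bounded. By (5), B_Y is among the O(1) frames B = Γ[U^{(h)}]2^h for which Γ and h−⌊a⌋ are integral and bounded.

For each such frame, B^{−T} X B⁻¹ also lies in a fixed compact set. The query inspects the O(1) grid cells within Euclidean distance O(ρ) of this matrix. It tests each representative, accepting if the distance is at most (1+ε)ρ and rejecting if it exceeds (1+2ε)ρ. By affine invariance and the triangle inequality, the representative of Y is found and accepted. □

**Theorem 6 (Upper bound).** *For every c > κ and r > 0, there is a deterministic (c,r)-index for 𝒟 with O(n) words and O(1) worst-case query time.*

*Proof.* Nonzero distances between input matrices lie between 2^{−O(w)} and O(w). For smaller r a dictionary suffices, and for larger r any stored matrix is a valid answer.

In the remaining range, apply Proposition 4 or 5. The entries of U, V, 2^{2a} and 2^{2b} are rationals of O(w) bits, and the integer vectors h have entries O(w). Each key therefore occupies O(1) words and is computed by O(1) arithmetic, shift and leading-bit operations. Condition (6) depends only on offsets from $\hat a$, so its solutions form a precomputed list of constant length. Perfect hashing [15] stores the O(n) keys in linear space with constant worst-case lookup time. □

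Binary search over O(log n) geometrically spaced radii then gives c-approximate *nearest* neighbors for every c > κ, in O(n log n) words and O(log log n) time.

## 5 Lower Bounds Below the Threshold

### 5.1 Hard Datasets

Fix 1 ≤ c < κ, so that d ≥ 3. Choose a reduced pair with Φ(λ−μ) = 1 and Φ(λ−μ^rev) = κ. After adding a common constant, we may assume that all entries of λ and μ are at least 1. For g ∈ SO(d) and τ = β log n, define

$$Y_g=g\,2^{2\tau\lambda}g^T,\qquad X_g=g\,2^{2\tau\mu}g^T .$$

Let K_λ and K_μ be the subgroups of SO(d) commuting with diag(λ) and diag(μ). Then Y_g depends only on gK_λ, and X_g only on gK_μ. Write m for the Haar probability measure on SO(d).

For JBLD with d = 3, the pair is λ = (1,1,0) and μ = (1,0,0), before the shift. The stored tensors are discs and the queries are needles. A needle lying in the plane of a disc is at distance about τ from it, while a generic needle is at distance about 3τ. Beating the factor 3 thus requires detecting point–line incidences in the projective plane.

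**Lemma 7.** *For a sufficiently large constant β and all large n, there is r = τ+O(1) such that*

1. *𝒟(X_g,Y_g) ≤ r for every g;*
2. *for fixed q and Haar-random g, 𝒟(X_q,Y_g) > cr with probability 1−O(n⁻²).*

*Both statements remain true when all entries are rounded to integers.*

*Proof.* The first statement follows from D_Φ(X_g,Y_g) = τ.

For the second, u(X_q,Y_g) = ℓ(G), where G = 2^{τλ} W 2^{−τμ} and W = g^T q is Haar distributed. We first bound the upper right j×j minors of W from below.

For j < d, the last j columns of W are distributed as Z(Z^T Z)^{−1/2}, where Z is a standard Gaussian d×j matrix. In absolute value, the top j×j minor of Z is the product of the distances from each of its rows to the span of the preceding rows. Each distance is below n⁻² with probability at most n⁻². Also ‖Z‖_F ≤ n with probability 1−O(n⁻²). Hence, with probability 1−O(n⁻²), all upper right minors of W have absolute value at least n^{−3d}.

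The sum of the first j entries of ℓ(G) is log‖∧^j G‖. Up to O(1), this is the logarithm of the largest absolute j×j minor of G. Every such minor is at most

$$2^{\tau(\lambda_1+\dots+\lambda_j-\mu_d-\dots-\mu_{d-j+1})},$$

and the upper right one is at least n^{−3d} times this quantity. Therefore

$$\ell(G)=\tau(\lambda-\mu^{\rm rev})+O(\log n),$$

with a constant independent of β. So 𝒟 ≥ κτ − O(log n), which exceeds cr for large β.

Finally, all the matrices dominate 2^{2τ}I. Rounding therefore changes each by a factor between ½ and 2 in the Loewner order, and changes u by O(1). □

### 5.2 Expansion

Let P_λ f(g) be the average of f(gk) over k ∈ K_λ, and define P_μ likewise. Both are orthogonal projections on L²(m).

**Lemma 8.** *There is θ = θ(d) ∈ (0,1) such that every Borel set B = BK_μ satisfies*

$$\|P_\lambda\mathbf 1_B\|_2^2=O\bigl(m(B)^{1+\theta}\bigr).$$

*The same holds with λ and μ exchanged.*

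*Proof.* Let G_i(φ) be the rotation by φ in coordinates i and i+1. Because the pair is reduced, each circle group G_i lies in K_λ or in K_μ.

We use Hurwitz's parametrization of Haar measure. With M = d(d−1)/2, there are indices i₁, …, i_M such that

$$G_{i_1}(\varphi_1)\cdots G_{i_M}(\varphi_M)$$

is Haar distributed when the angles are independent and φ_j has density proportional to |sin φ|^{i_j−1}. Indeed, spherical coordinates show that G₁(φ₁)⋯G_{d−1}(φ_{d−1})e_d is uniform on the sphere, and one continues inductively in SO(d−1). Under each of these densities, a set of angles of normalized length at least α has probability Ω(α^{d−1}).

Suppose A = AK_λ and B = BK_μ both have measure at most γ. We claim that

$$m(A\cap B)=O(\gamma^{1+1/p}),\qquad p=(d-1)M. \tag{7}$$

Assume m(A∩B) > 0. Put H_M = A∩B and α = m(H_M)/(2Mγ). For j = M, …, 1, let H_{j−1} consist of those g ∈ H_j for which H_j occupies at least a fraction α of the circle gG_{i_j}.

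The set removed at step j occupies less than a fraction α of each such circle. It also lies in both A and B, one of which is a union of these circles. Its measure is therefore at most αγ. In total at most half of H_M is removed, so H₀ is nonempty.

Start at a point of H₀ and multiply by the random rotations in turn. From H_{j−1}, step j lands in H_j with probability Ω(α^{d−1}). The endpoint is Haar distributed, so γ ≥ m(H_M) = Ω(α^p). This proves (7).

Now assume m(B) > 0 and take A = {P_λ1_B > ξ}, with 0 < ξ ≤ 1. Both A and B have measure at most m(B)/ξ. By (7),

$$\|P_\lambda\mathbf 1_B\|_2^2=\int_BP_\lambda\mathbf 1_B\,dm\le \xi\, m(B)+O\bigl((m(B)/\xi)^{1+1/p}\bigr).$$

Choose ξ = m(B)^θ with θ = 1/(2p+1). □

### 5.3 Arbitrary Data Structures

In the cell-probe model, an index consists of S ≤ 2^w words. A query reads at most t of them adaptively, and all computation is free. We allow shared randomness and error probability 1/3.

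**Theorem 9 (Lower bound).** *Let 1 < c < κ. For some r = Θ(log n), every (c,r)-index for 𝒟 on integer matrices with entries bounded by a sufficiently large fixed power of n satisfies*

$$t=\Omega\!\left(\frac{\log n}{\log(2+Sw/n)}\right).$$

*In particular, constant query time requires space n^{1+Ω(1)}, and space n·polylog n requires Ω(log n / log log n) probes.*

*Proof.* Draw independent Haar elements g₀, g₁, …, g_n and store the rounded matrices Y_{g₁}, …, Y_{g_n}. Let χ(q) indicate that the answer to the rounded query X_q is "none". Write P = P_λ.

For i ≥ 1 and k ∈ K_λ, we have Y_{g_i} = Y_{g_i k}. So by Lemma 7, the query X_{g_i k} has a stored neighbor within r. The query X_{g₀k} has no stored neighbor within cr, with probability 1−O(1/n). We can therefore fix the random bits of the index so that

$$\mathbb E\,P\chi(g_0)-\frac1n\sum_{i=1}^n\mathbb E\,P\chi(g_i)\ge\frac14 . \tag{8}$$

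Put η = 10⁻³/(2+Sw/n). Suppose, for a contradiction, that η^{−t} ≤ n^{θ/4}. In particular, t ≤ log n.

*Sampling the memory.* For a given dataset, let B_j be the set of q whose query reads cell j. Then B_j = B_jK_μ and Σ_j m(B_j) ≤ t. Call cell j *heavy* if m(B_j) > n^{−1/2}, and *light* otherwise. There are at most t√n heavy cells.

Select all heavy cells, and select each light cell independently with probability η. Let Σ record the addresses, contents and types of the selected cells. For large n, its entropy is at most

$$4w(t\sqrt n+\eta S)+1\le n/200 .$$

Since the g_i are independent, the mutual informations I(Σ; g_i), for i ≥ 1, sum to at most n/200. By Pinsker's inequality, the total variation distance between (Σ,g_i) and (Σ,g₀), averaged over i, is less than 1/8.

*A test that distinguishes them.* Put f_Σ(q) = η^{−ν} if the query reads only selected cells, exactly ν of which are light, and answers "none". Otherwise put f_Σ(q) = 0. This function is determined by Σ. Given the dataset, its expectation is χ(q). Set

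$$F(\Sigma,g)=\min\{1,Pf_\Sigma(g)\}.$$

Then 𝔼F(Σ,g_i) ≤ 𝔼Pχ(g_i) for every i ≥ 1.

Given the dataset, f_Σ(q) and f_Σ(q′) are independent unless the two queries read a common light cell. In that case their covariance is at most η^{−t}. For independent uniform k, k′ ∈ K_λ, the queries g₀k and g₀k′ both read cell j with probability ‖P1_{B_j}‖₂². Lemma 8 now gives

$$\mathbb E\bigl(Pf_\Sigma(g_0)-P\chi(g_0)\bigr)^2\le\eta^{-t}\,\mathbb E\sum_{j\text{ light}}\|P\mathbf 1_{B_j}\|_2^2=O(\eta^{-t}\,t\,n^{-\theta/2})=o(1).$$

Since Pχ ≤ 1, it follows that 𝔼F(Σ,g₀) ≥ 𝔼Pχ(g₀) − o(1).

By (8), the [0,1]-valued test F has average advantage at least 1/4 − o(1). This contradicts the bound 1/8. Hence η^{−t} > n^{θ/4}, which proves the theorem. □

The argument also covers the symmetrized Kullback–Leibler measure (KLDM) of [1], defined by D_kl² = ½ Tr(X⁻¹Y + Y⁻¹X − 2I).

**Corollary 10.** *For d ≥ 3, the probe bound of Theorem 9 holds for KLDM at every constant factor c, for a suitable radius.*

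*Proof.* The reduced pair λ = (3,1,…,1), μ = (2,2,0,…,0) shows that κ(‖·‖_∞) ≥ 3. Also 1+D_kl = Θ(2^{‖u‖_∞}). So for large r, a constant-factor index for KLDM at radius Θ(2^r) is a (2,r)-index for ‖u‖_∞. Apply Theorem 9. □

### 5.4 Metric Trees

For the data structure used in [1], the loss is polynomial. Consider any tree of bounded degree, bounded leaf size and depth O(log n), in which each node carries a JBLD ball containing the matrices below it. A c-approximate branch-and-bound search descends from the root. It may skip a node only if the ball contains no Z for which c·J_{ℓd}(X,Z) is smaller than the best value found so far. This allows arbitrary centroids, arbitrary clustering and exact projection onto balls.

**Theorem 11.** *Let 1 ≤ c < κ(‖·‖₁). For large n there is a dataset of n matrices on which every such tree has a query that visits Ω((n/log³n)^θ) nodes.*

*Proof.* Use the unrounded matrices Y_{g₁}, …, Y_{g_n}, and put s = log³n. For a node x, let A_x be the set of g such that Y_g lies in the balls of x and of all its ancestors. Then A_x = A_xK_λ.

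A JBLD ball is defined by one polynomial inequality of degree at most 2d, so balls have bounded VC dimension. The class of all possible sets A_x therefore has growth function Π(2n) = n^{O(log n)}. Let m_n be the empirical measure of the g_i. The relative Vapnik–Chervonenkis inequality [16, Theorem 5.1] states that

$$\Pr\Bigl[\exists A:\ m_n(A)-m(A)>\varepsilon\sqrt{m_n(A)}\Bigr]\le4\,\Pi(2n)\,e^{-n\varepsilon^2/4}.$$

Take ε = ½√(s/n). With probability 1−o(1), every set in the class that contains at least s of the g_i has measure at least s/(2n).

Call q *bad* if X_q is within cr of the dataset. By Lemma 7 and Markov's inequality, the bad set has measure at most s/n with probability 1−o(1). Fix a dataset with both properties.

Any admissible tree has Ω(n/s) nodes with at least s matrices below them. This is because every matrix lies below a child of such a node that has fewer than s matrices. For each such node x, Cauchy–Schwarz and Lemma 8 give

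$$m\{P_\mu\mathbf 1_{A_x}>0\}\ge\frac{m(A_x)^2}{\|P_\mu\mathbf 1_{A_x}\|_2^2}=\Omega\bigl((s/n)^{1-\theta}\bigr).$$

Removing the bad set does not affect this estimate.

For each remaining q there is g ∈ A_x with X_q = X_g. The balls of x and its ancestors thus contain the matrix Y_g, which is within r of the query, while every stored matrix is farther than cr. Hence x is visited. Summing over x shows that the average number of visited nodes is Ω((n/s)^θ). □

### 5.5 Summary of Results

Theorems 6 and 9 show that (3) is the exact threshold. Table 1 lists its values, including matrix sizes used in [1].

| Measure | d = 2 | 3 | 5 | 8 | 12 | 48 | large d |
|---|---|---|---|---|---|---|---|
| JBLD | 1 | 3 | 5 | 7 | 11 | 47 | ∼ d |
| √JBLD | 1 | 1.73 | 2.24 | 2.65 | 3.32 | 6.86 | ∼ √d |
| AIRM | 1 | 2 | 3.24 | 5.03 | 7.60 | 30.55 | ∼ 2d/π |

Table 1: Approximation thresholds for linear space and constant query time. KLDM has no finite threshold for d ≥ 3.

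The metrics √JBLD and AIRM agree infinitesimally up to a constant factor, so the last two rows are directly comparable. The gap between them comes entirely from large distances.

## 6 Conclusion

We determined the approximation factor at which SPD matrices of fixed size can be retrieved in linear space and constant time. For JBLD it is the largest odd integer not exceeding d, and formula (3) gives it for every D_Φ.

These are worst-case results. The constants of the index grow rapidly with d, and the hard datasets have condition numbers polynomial in n. We have not settled the single value c = κ. Nor do we know whether general data structures of near-linear size need polynomial query time below the threshold, as metric trees do.
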